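# The cost of knot selection in concave extended linear modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone and Huang (J. Statist. Plann. Inference 108 (2002) 219) obtained rates of convergence for maximum likelihood estimation by free knot splines whose knots have a bounded global mesh ratio. We treat any family of knot configurations of common dimension $N_n$ whose B-spline supports have volume at least a large multiple of $(\log n)/n$. Let $H_n$ be the logarithm of the number of ways in which the family places these supports, each being located only to within its own size. We work in density estimation and generalized regression, with a bounded target and standard regularity assumptions. Uniformly in the knots, the error is at most of the order of the squared $L_2$ approximation error plus $(N_n+H_n)/n$, and the latter quantity is a minimax lower bound for every such family. Knots selected by maximum likelihood attain the order of the best approximation error at an extra cost of order at most $(\log\log n)/n$ per knot. For simple knots whose adjacent spacings have bounded ratios, the whole stochastic term is of order $N_n/n$. The loss is of Huber type. It can be replaced by squared $L_2$ error in ordinary regression, after truncation of the estimate, or under the hypotheses of Stone and Huang.

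*MSC:* primary 62G07; secondary 62G08, 62J12

*Keywords:* Free knot splines; Maximum likelihood; Mesh ratio; Minimax lower bound; Oracle inequality; Tensor products

## 1. Introduction

In a concave extended linear model, a function $\eta$, such as a log-density or a generalized regression function, is estimated by maximizing a concave log-likelihood over a finite-dimensional space. That space is usually built from polynomial splines and their tensor products. When the knots are fixed in advance, the squared error is of the order of the squared approximation error plus $N_n/n$, where $N_n$ is the dimension and $n$ is the sample size; see Huang (2001).

Stone and Huang (2002) let the likelihood choose the knots $\gamma$ from a family $\Gamma$. Their Proposition 2.1 bounds the resulting squared $L_2$ error by a multiple of the best squared $L_\infty$ approximation error in the family plus $(\log n)N_n/n$, and they asked whether the logarithm is needed. Their application to splines rests on three restrictions. The knots have a bounded global mesh ratio, the dimension satisfies $N_n^2/n\to0$, and *every* space in the family approximates $\eta$ uniformly to within $o(N_n^{-1/2})$. The first restriction gives all B-spline supports comparable size, so the knots cannot concentrate where $\eta$ is rough.

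Our aim is to drop these restrictions and to find the feature of $\Gamma$ that determines the error. We assume that $\eta$ is bounded and that each support has volume at least a large multiple of $(\log n)/n$. The relevant feature is a count. Record the length of each univariate support up to a factor of two and its position up to its own length, and let $H_n$ be the logarithm of the number of records that $\Gamma$ produces. Under the regularity assumptions of Section 4, we prove the following for a Huber-type loss.

First, uniformly over $\Gamma$, the error is at most of the order of the squared $L_2$ approximation error plus $(N_n+H_n)/n$. Second, for *each* family $\Gamma$, no estimate has a worst-case error of smaller order than $(N_n+H_n)/n$ over the bounded splines that the family generates. In Gaussian regression, the uniform bound with $N_n/n$ alone holds for all bounded targets if and only if $H_n=O(N_n)$. Third, the selected knots attain the order of the best $L_2$ approximation error, at an additional cost that measures how abruptly the knot spacings change. This cost is at most of order $(\log\log n)/n$ per knot, and in several broad cases it is absorbed by $(N_n+H_n)/n$.

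Two consequences concern the question above. For the spline families of Stone and Huang, the factor $\log n$ is not essential. For simple knots, no logarithm at all is needed if the absolute log-ratios of *adjacent* spacings are bounded on average, a condition that permits strongly graded meshes.

Upper bounds of the form "dimension plus logarithm of the number of models" are classical for discrete lists of models; see Barron et al. (1999) and, for exponential families of densities, Castellan (2003). Birgé and Massart (2000) showed that well-chosen lists give spatial adaptation without logarithms. A free knot family is a continuum, and approximating it by a fine grid introduces a logarithm, as in the Bayesian rates of Belitser and Serra (2014). The closest sharp result that we know is that of Shen et al. (2022). For univariate Gaussian regression on a regular design, they found the minimax rate over *all* splines with $k$ pieces. It is $k\log(en/k)/n$, except for a bounded range of $k$ in which an iterated logarithm appears. For variable selection under general structural constraints, Abramovich and Grinshtein (2013) gave upper and lower bounds that agree up to a logarithmic factor for nearly orthogonal designs. B-splines with different knots are far from orthogonal, and our lower bound, which loses only a constant, needs a geometric comparison of two spline spaces.

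The results are stated and proved in Section 2, using facts about splines that are collected in Section 3. Section 4 checks the conditions for density estimation and generalized regression. As in Section 4 of Stone and Huang (2002), the model is saturated. We do not treat ANOVA submodels or spaces other than splines. The lemmas of Section 3 are proved in the Appendix.

The following notation is used throughout. Intervals have the form $[a,b)$, and a *box* is a product of intervals contained in $\mathcal U=[0,1)^L$. We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the corresponding $L_2$ norm, and $E_n$ for the empirical mean. The truncation of $h$ to $[-K,K]$ is $[h]_K$. The letters $M$ and $c$ denote positive constants that may change from line to line. They depend only on $L$, the spline orders and the constants in the conditions, and never on $n$ or $\Gamma$. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. A statement $X_{n\gamma}=O_P(b_{n\gamma})$ holds *uniformly* if $\sup_\gamma |X_{n\gamma}|/b_{n\gamma}=O_P(1)$.

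## 2. Main results

### 2.1. Setup and statement of the results

Let $\eta$ be the function of interest on $\mathcal U$, and let $\ell(h)$ be the normalized log-likelihood of a random sample of size $n\ge3$. We suppose that $\ell$ is defined for bounded $h$ and is continuous on finite-dimensional spaces. Error is measured by

$$\Phi(h)=\int_{\mathcal U}\varphi(h(u))\,du,\qquad \varphi(y)=\min(y^2,|y|).$$

Consider first $L=1$ and an order $m\ge2$. A knot sequence is $0<\gamma_1\le\dots\le\gamma_J<1$ with $J\ge1$, extended by $\gamma_j=0$ for $j\le0$ and $\gamma_j=1$ for $j>J$. For $1\le j\le J+m$, let $B_{\gamma j}$ be the normalized right-continuous B-spline with knots $\gamma_{j-m},\dots,\gamma_j$. We call $I_j(\gamma)=[\gamma_{j-m},\gamma_j)$ its support. If the support is empty, the B-spline and its coefficient are taken to be zero. The B-splines span $\mathbb G_\gamma$.

For general $L$, a *configuration* $\gamma$ consists of one knot sequence for each coordinate $l$, with order $m_l$ and $J_l$ knots. Then $j$ is a multi-index, $B_{\gamma j}$ is a tensor product, and $I_j(\gamma)$ is a box. Let $\Gamma$ be any nonempty set of configurations with nonempty supports and common $J_1,\dots,J_L$. The orders and $L$ are fixed, while $\Gamma$ and the $J_l$ may depend on $n$. Set $N_l=J_l+m_l$ and

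$$N_n=\prod_lN_l,\qquad J_n=\sum_lJ_l,\qquad v_n=\inf_{\gamma\in\Gamma}\min_j|I_j(\gamma)|,\qquad \rho_{n\gamma}=\inf_{g\in\mathbb G_\gamma}\|g-\eta\|.$$

Let $\hat\eta_\gamma$ be any maximizer of $\ell$ over the whole of $\mathbb G_\gamma$. Let $\hat\gamma$ be any point of $\Gamma$ such that $\ell(\hat\eta_{\hat\gamma})\ge\sup_\gamma\ell(\hat\eta_\gamma)-1/n$. Our bounds hold for all such choices.

The *label* of a nonempty interval $[a,b)$ is the pair $(\delta,p)$, where $\delta$ is the power of two with $\delta<b-a\le2\delta$, and $p$ is the least multiple of $\delta$ exceeding $a$. Thus

$$a<p<b,\qquad [a,b)\subset[p-\delta,p+2\delta). \tag{2.1}$$

The *profile* of $\gamma$ is the ordered list of the labels of its univariate supports, in all coordinates. Define

$$H_n=\log\#\{\text{profiles of members of }\Gamma\}.$$

We also need to measure how fast the spacings change. For $L=1$ and $1\le r<m$, put $\Delta_i=\max(\gamma_i-\gamma_{i-r},1/n)$ for $1\le i\le J+r$, and set

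$$z_i=\Big|\log\frac{\Delta_{i+1}}{\Delta_i}\Big|,\qquad V_r(\gamma)=\sum_{i=1}^{J+r-1}z_i,\qquad \lambda_r(\gamma)=\sum_{i=1}^{J+r-1}\log(1+z_i).$$

For $r=1$, such log-ratios are the knot coordinates of Jupp (1978). For general $L$, let $r=(r_1,\dots,r_L)$ and sum $V$ and $\lambda$ over the coordinates. Since $z_i\le\log n$,

$$\lambda_r(\gamma)\le\min\{V_r(\gamma),\,MJ_n\log\log n\}. \tag{2.2}$$

From now on, $r$ and $s$ are vectors of positive integers with $r_l+s_l\le m_l$ for all $l$. They enter the bounds but not the estimate. The conditions in the next result are stated in Sections 2.2 and 2.4.

**Proposition 2.1.** *Suppose Conditions 2.1–2.4 hold. With probability tending to one, $\hat\eta_\gamma$ exists for all $\gamma\in\Gamma$ and $\hat\gamma$ exists. Moreover,*

$$\Phi(\hat\eta_\gamma-\eta)=O_P\Big(\rho_{n\gamma}^2+\frac{N_n+H_n}{n}\Big)\quad\text{uniformly over }\gamma\in\Gamma, \tag{2.3}$$

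*and*

$$\Phi(\hat\eta_{\hat\gamma}-\eta)=O_P\Big(\inf_{\gamma\in\Gamma}\Big\{\rho_{n\gamma}^2+\frac{\lambda_s(\gamma)}n\Big\}+\frac{N_n+H_n+\sup_\Gamma\lambda_r}{n}\Big). \tag{2.4}$$

*If Condition 2.5 also holds, then no estimate has error of smaller order than $(N_n+H_n)/n$ uniformly over the targets in $\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$ that are bounded by 2.*

There are three ways to pass from $\Phi$ to squared $L_2$ error. In ordinary regression, the replacement can be made outright (Theorem 4.1). For any function $g$ and any $K\ge\|\eta\|_\infty$, a pointwise comparison gives

$$\|[g]_K-\eta\|^2\le\max(1,2K)\,\Phi(g-\eta). \tag{2.5}$$

Finally, the supremum bound in Lemma 3.1 gives

$$\|g-\eta\|^2\le M\{1+\Phi(g-\eta)/v_n\}\,\Phi(g-\eta),\qquad g\in\mathbb G_\gamma,\ \gamma\in\Gamma. \tag{2.6}$$

**Corollary 2.1.** *Suppose Conditions 2.1–2.4 hold. Then $\Phi(\hat\eta_{\hat\gamma}-\eta)=O_P(\inf_\gamma\rho_{n\gamma}^2+R_n/n)$ in each of the following cases.*

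(i) *$R_n=N_n$, if $\sup_\Gamma V_r\lesssim N_n$ for some $r$ with $r_l\le m_l/2$ for all $l$.*

(ii) *$R_n=N_n+H_n$, if $J_n\log\log n\lesssim N_n+H_n$. This is automatic when $\log\log n\lesssim N_l$ for two values of $l$.*

(iii) *$R_n=N_n+J_n\log\log n$, if $\sup_\Gamma V_r\lesssim N_n$ for some $r$ with $r_l<m_l$ for all $l$.*

*Under Condition 2.5, the term $R_n/n$ is minimax optimal in cases* (i) *and* (ii).

**Proof.** Use (2.2) and (2.4), with $s=r$ in (i) and $s=(1,\dots,1)$ otherwise. In (i) and (iii), Lemma 3.3 gives $H_n\lesssim N_n$. □

Condition (3.1) of Stone and Huang (2002) requires all the spans $\gamma_i-\gamma_{i-m+1}$, $1\le i\le J+m-1$, in a coordinate to be comparable. It implies $1/v_n\lesssim N_n$, and also $\sup_\Gamma V_r\lesssim J_n$ for $r_l=m_l-1$. Case (iii) therefore applies to their family as soon as $N_n(\log n)/n\to0$. Under their further hypotheses, $N_n^2/n\to0$ and $N_n\sup_\gamma\rho_{n\gamma}^2\to0$, so (2.3) gives $\sup_\gamma\Phi(\hat\eta_\gamma-\eta)=o_P(v_n)$. By (2.6),

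$$\|\hat\eta_{\hat\gamma}-\eta\|^2=O_P\Big(\inf_\gamma\rho_{n\gamma}^2+\frac{N_n+J_n\log\log n}{n}\Big).$$

Their norm is equivalent to ours, so the factor $\log n$ is not essential in their spline setting.

The next corollary shows what is gained by giving up the global mesh ratio.

**Corollary 2.2.** *Let $L=1$, let $\alpha\in\{1,\dots,m\}$, and suppose Conditions 2.1–2.3 hold. Suppose $\eta$ is an $(\alpha-1)$-fold integral of a right-continuous function of total variation at most $K_0$. Take $J\asymp n^{1/(2\alpha+1)}$, and let $\Gamma$ consist of the sequences whose $J+1$ spacings are at least $(J+1)^{-2}$ and for which $V_1\le2(J+1)$. Then $\|\hat\eta_{\hat\gamma}-\eta\|^2=O_P(n^{-2\alpha/(2\alpha+1)})$.*

**Proof.** Since $v_n\ge(J+1)^{-2}$, Condition 2.4 holds for large $n$. Corollary 2.1(i) and Lemma 3.5 give $\Phi(\hat\eta_{\hat\gamma}-\eta)=O_P(J^{-2\alpha})=O_P(v_n)$. Now apply (2.6). □

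Mammen and van de Geer (1997) obtained this rate in regression by total variation penalization. Under a bounded global mesh ratio, the worst-case squared approximation error over the same class is at least of order $J^{-(2\alpha-1)}$, instead of $J^{-2\alpha}$. To see this, let $\eta$ be a smooth bump of width $w=c/J$ and height of order $w^{\alpha-1}$. By (3.1) below, $\|g\|_\infty\le C_0v_n^{-1/2}\|g\|$ on $\mathbb G_\gamma$. For small $c$ it follows that $|\int g\eta|\le\|g\|\|\eta\|/2$, and so $\rho_{n\gamma}^2\ge3\|\eta\|^2/4$.

### 2.2. Rates that are uniform in the knots

**Condition 2.1.** $\|\eta\|_\infty\le K_0$ for a positive constant $K_0$.

**Condition 2.2.** For each $T\ge K_0+1$, there are a random functional $\ell_T$, a nonrandom functional $\Lambda_T$ and positive constants $M_1,M_2$ such that, for bounded $h$,

(i) $\ell(h)\le\ell_T(h)$, with equality if $\|h\|_\infty\le T$;

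(ii) $M_1\Phi(h-\eta)\le\Lambda_T(\eta)-\Lambda_T(h)\le M_2\|h-\eta\|^2$.

Concavity enters through this condition. In Section 4, $\ell_T$ is obtained by continuing the log-likelihood along its tangents outside $[-T,T]$, and $\Lambda_T$ is its expectation. Write $\nu=\ell_T-\Lambda_T$.

**Condition 2.3.** For each such $T$, there are nonnegative random variables $Z(Q)$, indexed by boxes and nondecreasing in $Q$, with the following properties.

(i) For every configuration $\tau$ of the given orders, with any number of knots,

$$\Big|\nu\Big(\sum_jb_jB_{\tau j}\Big)-\nu\Big(\sum_jb'_jB_{\tau j}\Big)\Big|\le\sum_j|b_j-b_j'|\,Z(I_j(\tau)).$$

(ii) There are positive constants $\theta_0,M_3$ such that, for every finite sum $f=\sum_it_i1_{Q_i}$ with $t_i\ge0$ and $f\le\theta_0$,

$$\log E\exp\Big(n\sum_it_iZ(Q_i)\Big)\le M_3\Big(\sum_it_i(n|Q_i|)^{1/2}+n\|f\|^2\Big).$$

**Condition 2.4.** $v_n\ge M_0(\log n)/n$, where $M_0\ge1$ is a sufficiently large constant.

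Only Condition 2.4 restricts $\Gamma$. We fix $T=C_0K_0+1$, where $C_0\ge1$ is the B-spline constant of Section 3. Let $\mathcal D$ be the set of labels of subintervals of $[0,1)$ of length at least $1/n$. These labels have $\delta\ge1/(2n)$, so $\#\mathcal D\le4n$.

**Lemma 2.1.** *Suppose Conditions 2.3 and 2.4 hold, and let $\varepsilon>0$. If $M_0$ is large enough in terms of $\varepsilon$, then the event*

$$\Omega_n=\{Z(I_j(\gamma))\le\varepsilon|I_j(\gamma)|\text{ for all }\gamma\in\Gamma\text{ and all }j\}$$

*holds with probability at least $1-1/n$.*

**Proof.** By (2.1), each $I_j(\gamma)$ lies in a box $Q$ that is determined by $L$ labels in $\mathcal D$ and satisfies $v_n\le|Q|\le3^L|I_j(\gamma)|$. Put $\varepsilon'=3^{-L}\varepsilon$ and $t=\min\{\theta_0,\varepsilon'/(4M_3)\}$. For large $M_0$ we have $(n|Q|)^{1/2}\ge4M_3/\varepsilon'$. Condition 2.3(ii) and Markov's inequality then give

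$$P(Z(Q)>\varepsilon'|Q|)\le\exp(-t\varepsilon'n|Q|/2)\le n^{-t\varepsilon'M_0/2}.$$

Sum over the at most $(4n)^L$ boxes. □

A *frame* is an indexed family $(Q_j)$ of at most $2^LN_n$ boxes such that no point lies in more than $d=\prod_l(2m_l^2)$ of them. It *fits* a configuration $\tau$ if it is indexed by the B-splines of $\tau$ and

$$I_j(\tau)\subset Q_j,\qquad |Q_j|\le4^L(|I_j(\tau)|+1/n)\quad\text{for all }j.$$

One frame can fit a continuum of configurations, which is why no fine grid of knots is needed.

**Lemma 2.2.** *Suppose Condition 2.3 holds. Let $\mathcal T$ be a set of configurations, each fitted by one of at most $e^H$ fixed frames. Given $\varepsilon,K>0$, there is an $M$ such that the following holds for each $x\ge0$. With probability at least $1-e^{-x}$,*

$$|\nu(g)-\nu(g')|\le\varepsilon\|g-g'\|^2+M(N_n+H+x)/n$$

*for all $\tau\in\mathcal T$ and all $g,g'\in\mathbb G_\tau$ with $\|g-g'\|_\infty\le K$.*

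**Proof.** Fix a frame, and put $\sigma_j=\max\{1,(n|Q_j|)^{1/2}\}$ and $K'=C_0K+1$. For arrays $a=(a_j)$ of integers with $0\le a_j\le K'\sigma_j$, set $S_a=n\sum_ja_jZ(Q_j)/\sigma_j$. Let $\varepsilon'>0$ and

$$\theta=\min\{\theta_0/(dK'),\ \varepsilon'/(2M_3d)\}.$$

Apply Condition 2.3(ii) with $t_j=\theta a_j/\sigma_j$. The overlap bound gives $f\le\theta_0$ and $n\|f\|^2\le d\theta^2\sum_ja_j^2$. Hence

$$E\sum_a\exp\Big\{\theta\Big(S_a-\varepsilon'\sum_ja_j^2\Big)\Big\}\le\Big(\sum_{i\ge0}e^{M_3\theta i-\theta\varepsilon'i^2/2}\Big)^{2^LN_n}\le e^{MN_n}.$$

Sum over the frames and use Markov's inequality. With probability at least $1-e^{-x}$,

$$S_a\le\varepsilon'\sum_ja_j^2+(MN_n+H+x)/\theta\quad\text{for every frame and every }a.$$

Now write $g-g'=\sum_jb_jB_{\tau j}$, take a frame that fits $\tau$, and let $a_j=\lceil\sigma_j|b_j|\rceil$. By (3.1), $|b_j|\le C_0K$, so this array is admissible. Condition 2.3(i) gives $n|\nu(g)-\nu(g')|\le S_a$. Also

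$$a_j^2\le2+2\cdot4^L(n|I_j(\tau)|+1)b_j^2.$$

By (3.2), $\sum_ja_j^2\le M'(n\|g-g'\|^2+N_n)$, where $M'$ does not depend on $\varepsilon'$. Take $\varepsilon'=\varepsilon/M'$. □

**Theorem 2.1** (Uniform error bound). *Suppose Conditions 2.1–2.4 hold, and let $x\ge0$. With probability at least $1-1/n-e^{-x}$, for every $\gamma\in\Gamma$ the estimate $\hat\eta_\gamma$ exists and*

$$\Phi(\hat\eta_\gamma-\eta)\le M\{\rho_{n\gamma}^2+(N_n+H_n+x)/n\}.$$

**Proof.** Let $g_\gamma$, $g^\flat$, $R$ and $M_4$ be as in Lemma 3.1. Take $\varepsilon=M_1/(6M_4)$ and $K=R+T$. We work on $\Omega_n$ and on the event of Lemma 2.2, for a set $\mathcal T$ to be specified.

Let $\gamma\in\Gamma$ and $g\in\mathbb G_\gamma$. Let $g^\circ$ satisfy $\|g^\circ\|_\infty\le T$, and suppose that $g^\flat$ and $g^\circ$ lie in a common space $\mathbb G_\tau$ with $\tau\in\mathcal T$. Condition 2.3(i) and Lemmas 2.1, 2.2 and 3.1 give

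$$\begin{aligned}
\nu(g)-\nu(g^\flat)&\le\varepsilon M_4\Phi(g-\eta),\\
\nu(g^\flat)-\nu(g^\circ)&\le2\varepsilon M_4\Phi(g-\eta)+2\varepsilon\|g^\circ-\eta\|^2+M(N_n+H+x)/n.
\end{aligned}$$

By Condition 2.2, $\ell_T(g^\circ)=\ell(g^\circ)$ and

$$\Lambda_T(g)-\Lambda_T(g^\circ)\le-M_1\Phi(g-\eta)+M_2\|g^\circ-\eta\|^2.$$

Adding the three inequalities yields

$$\frac{M_1}{2}\Phi(g-\eta)+[\ell_T(g)-\ell(g)]\le\ell(g^\circ)-\ell(g)+M\Big(\|g^\circ-\eta\|^2+\frac{N_n+H+x}{n}\Big). \tag{2.7}$$

Both terms on the left are nonnegative.

Take $\mathcal T=\Gamma$ and $g^\circ=g_\gamma$. By Lemma 3.2(i), we may take $H=H_n$. By Lemma 3.1, $\Phi(g-\eta)\to\infty$ as $\|g\|_\infty\to\infty$ in $\mathbb G_\gamma$. Then $\ell(g)\to-\infty$ by (2.7), so a maximizer exists. Since $\ell(\hat\eta_\gamma)\ge\ell(g_\gamma)$, the bound follows from (2.7). □

### 2.3. Selection of the knots

**Theorem 2.2** (Knot selection). *Suppose Conditions 2.1–2.4 hold, and let $x\ge0$. With probability at least $1-1/n-2e^{-x}$, $\hat\gamma$ exists and*

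$$\Phi(\hat\eta_{\hat\gamma}-\eta)\le M\Big[\inf_{\gamma\in\Gamma}\Big\{\rho_{n\gamma}^2+\frac{\lambda_s(\gamma)}n\Big\}+\frac{N_n+H_n+\sup_\Gamma\lambda_r+x}{n}\Big].$$

**Proof.** Choose a nonrandom $\gamma^\circ\in\Gamma$ that attains the infimum to within $1/n$. Let $\gamma\vee\gamma^\circ$ be obtained by merging the knots in each coordinate, with multiplicities added. Its spline space contains both $\mathbb G_\gamma$ and $\mathbb G_{\gamma^\circ}$.

Apply (2.7) with $\mathcal T=\{\gamma\vee\gamma^\circ:\gamma\in\Gamma\}$ and $g^\circ=g_{\gamma^\circ}$. By Lemma 3.2(ii), we may take

$$H=H_n+M\{N_n+\sup\nolimits_\Gamma\lambda_r+\lambda_s(\gamma^\circ)\}.$$

Then (2.7) holds for all $g\in\bigcup_\gamma\mathbb G_\gamma$, so $\ell$ is bounded above on this union. On the further event of Theorem 2.1, $\hat\gamma$ therefore exists, and $\ell(\hat\eta_{\hat\gamma})\ge\ell(g^\circ)-1/n$. Substitute $g=\hat\eta_{\hat\gamma}$ in (2.7). □

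### 2.4. A lower bound for every family

**Condition 2.5.** For each $h$ with $\|h\|_\infty\le1$, the model contains a distribution $P_h$ whose function of interest is $\eta_h=h-c(h)$, where $c(h)\in[-1,1]$ is a constant. The Kullback–Leibler divergence satisfies $\mathrm{KL}(P_h,P_0)\le M\|h\|^2$.

**Theorem 2.3** (Lower bound). *Suppose Condition 2.5 holds and $v_n\ge(\log n)/n$. For every estimate $\tilde\eta$, there is an $h\in\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$ with $\|h\|_\infty\le1$ such that*

$$P_h^n\{\Phi(\tilde\eta-\eta_h)\ge c(N_n+H_n)/n\}\ge1/4.$$

**Proof.** Put $D=N_n+H_n$. Let $\mathcal F$ and $c_0$ be as in Lemma 3.4, and let $k=\#\mathcal F\ge2$. Consider the hypotheses $h=\kappa f$, $f\in\mathcal F$. If the constant $\kappa\le1/2$ is small enough, then

$$\mathrm{KL}(P_h^n,P_0^n)\le M\kappa^2D\le(\log k)/16.$$

For $k\ge4$, Fano's inequality bounds the average success probability of any test by $1/16+\log2/\log k$. For $k\le3$, Pinsker's inequality bounds it by $1/k+\{(\log k)/32\}^{1/2}$. (See Tsybakov, 2009, Chapter 2.) Both bounds are at most $3/4$.

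Apply this to the test that picks the $\eta_h$ nearest to $[\tilde\eta]_2$. When the test errs, $\|[\tilde\eta]_2-\eta_h\|^2\ge\kappa^2c_0D/(4n)$. The result now follows from (2.5). □

Theorems 2.1–2.3 prove Proposition 2.1.

We do not claim that the $\lambda$ terms in (2.4) are sharp for every family, but they cannot simply be deleted. Consider Gaussian regression with $L=1$, $m=2$ and

$$\Gamma=\{(1/2-a,\,1/2+b):0<a,b\le1/4\}.$$

All supports have length at least $1/4$, so $N_n+H_n$ is bounded. Let $b$ range over the powers of two in $[n^{-1/4},1/4]$, and define $a$ by $a^2b=c(\log\log n)/n$. Then $a\le b$ for large $n$.

Replacing $|u-1/2|$ by its chord on $[1/2-a,1/2+b]$ gives a member of the family. It differs from $|u-1/2|$ by a tent of height between $a$ and $2a$. These tents have squared norms at most $3a^2b$. Their squared mutual distances are at least $a^2b/24$, as one sees on $[1/2+b/2,1/2+b]$ for the larger $b$. Their number is of order $\log n$. For small $c$, Fano's inequality therefore gives a minimax lower bound of order $(\log\log n)/n$. This multiscale mechanism is the one behind the iterated logarithm in Shen et al. (2022).

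## 3. Free knot splines without a mesh ratio bound

Put $m_*=\prod_lm_l$. The B-splines of any configuration are nonnegative and sum to one. Each point lies in at most $m_*$ supports. Each support is a disjoint union of at most $m_*$ boxes, called *cells*, on which all members of the spline space are polynomials.

We use de Boor's dual functionals; see Schumaker (1981, Theorem 4.41), and take products when $L>1$. There is a constant $C_0\ge1$, depending only on the orders, with the following property. For each nonempty $I_j=I_j(\gamma)$, there is a function $\psi_j$ vanishing off $I_j$ such that $|\psi_j|\le C_0/|I_j|$ and $\int\psi_jB_{\gamma k}=1_{\{j=k\}}$. Consequently, for $g=\sum_jb_jB_{\gamma j}$,

$$|b_j|\le\frac{C_0}{|I_j|}\int_{I_j}|g|,\qquad \|g\|_\infty\le\max_j|b_j|, \tag{3.1}$$

and, by the inequalities of Jensen and Cauchy–Schwarz,

$$\|g\|^2\le\sum_jb_j^2|I_j|\le C_0^2m_*\|g\|^2. \tag{3.2}$$

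These facts hold for all knots. The five lemmas below are proved in Appendix A.

**Lemma 3.1.** *Suppose Condition 2.1 holds, and let $\gamma\in\Gamma$. There is a $g_\gamma\in\mathbb G_\gamma$ with $\|g_\gamma\|_\infty\le C_0K_0$ and $\|g_\gamma-\eta\|\le M\rho_{n\gamma}$. Further, put $R=2C_0(K_0+1)$, and for $g=\sum_jb_jB_{\gamma j}$ set $g^\flat=\sum_{|b_j|\le R}b_jB_{\gamma j}$. There is a constant $M_4$ such that*

$$\sum_{|b_j|>R}|b_j||I_j|+\|g^\flat-\eta\|^2\le M_4\Phi(g-\eta),\qquad \|g\|_\infty\le C_0\Big\{K_0+1+\frac{\Phi(g-\eta)}{v_n}\Big\}.$$

**Lemma 3.2.** *Suppose $v_n\ge1/n$.*

(i) *The members of $\Gamma$ can be fitted with $e^{H_n}$ frames.*

(ii) *For $\gamma^\circ\in\Gamma$, the configurations $\gamma\vee\gamma^\circ$, $\gamma\in\Gamma$, can be fitted with at most $\exp[H_n+M\{N_n+\sup_\Gamma\lambda_r+\lambda_s(\gamma^\circ)\}]$ frames.*

**Lemma 3.3.** *If $v_n\ge1/n$, then $H_n\le M(J_n+\sup_\Gamma V_r)$.*

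**Lemma 3.4.** *Suppose $v_n\ge(\log n)/n$, and put $D=N_n+H_n$. There are a constant $c_0>0$ and a finite set $\mathcal F\subset\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$ with $\#\mathcal F\ge e^{c_0D}$ such that*

$$\|f\|_\infty\le2,\qquad\|f\|^2\le D/n,\qquad\inf_{a\in\mathbb R}\|f-f'-a\|^2\ge c_0D/n$$

*for all distinct $f,f'\in\mathcal F$.*

**Lemma 3.5.** *For $\eta$ and $\Gamma$ as in Corollary 2.2, and $J\ge4m+1$, we have $\inf_\gamma\rho_{n\gamma}^2\le MJ^{-2\alpha}$.*

## 4. Verification of the conditions

### 4.1. Preliminary lemmas

Let $X$ have a bounded density on $\mathcal U$. Let $\xi$ be a real random variable with $E(e^{|\xi|/K_1}\mid X)\le K_1$ for a constant $K_1$, and consider $n$ independent copies of $(X,\xi)$. Let $\mathcal A$ consist of the sets $Q\cap\{p_1>0\}\cap\{p_2>0\}$, where $Q$ is a box and $p_1,p_2$ are polynomials of degree less than $m_l$ in the $l$th variable. Define

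$$Z_\xi(Q)=\sup_{A\in\mathcal A,\ A\subset Q}|(E_n-E)[\xi1_A(X)]|.$$

This is nondecreasing in $Q$. It is measurable, because the intersections of $Q$ with sets having rational corners and coefficients give the same supremum.

**Lemma 4.1.** *The variables $Z_\xi(Q)$ satisfy Condition 2.3(ii).*

**Proof.** The class $\mathcal A$ is a Vapnik–Chervonenkis class whose index depends only on $L$ and the orders. The functions $\xi1_A$, $A\subset Q$, therefore form a VC-subgraph class of bounded index, with envelope $|\xi|1_Q$. For such a class, the expected supremum of $n^{1/2}|E_n-E|$ is at most a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $F=n\sum_it_iZ_\xi(Q_i)$ satisfies

$$EF\le M\sum_it_i(n|Q_i|)^{1/2}.$$

For the fluctuation of $F$ we use the martingale method of Yurinskiĭ (1976). Replacing $(X_k,\xi_k)$ by $(X_k',\xi_k')$ changes $F$ by at most $|\xi_k|f(X_k)+|\xi_k'|f(X_k')$. Hence the $k$th Doob martingale difference $d_k$ of $F$ satisfies

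$$|d_k|\le D_k:=|\xi_k|f(X_k)+E[|\xi|f(X)].$$

If $f\le1/(2K_1)$, the conditional expectation of $e^{d_k}$ given the first $k-1$ observations is at most

$$1+E(D_k^2e^{D_k})/2\le1+M\|f\|^2.$$

Therefore $\log Ee^{F-EF}\le Mn\|f\|^2$. □

**Lemma 4.2.** *Let $\psi$ be absolutely continuous on $\mathbb R$, with compactly supported derivative. For every configuration $\tau$ and every $g\in\mathbb G_\tau$,*

$$|(E_n-E)[\xi\,\psi(g(X))B_{\tau j}(X)]|\le m_*\Big(|\psi(-\infty)|+\int|\psi'|\Big)Z_\xi(I_j(\tau)).$$

**Proof.** Write

$$\psi(g)=\psi(-\infty)+\int\psi'(t)1_{\{g>t\}}\,dt,\qquad B_{\tau j}=\int_0^11_{\{B_{\tau j}>y\}}\,dy.$$

Within each cell of $I_j(\tau)$, the sets $\{B_{\tau j}>y\}$ and $\{g>t,\,B_{\tau j}>y\}$ belong to $\mathcal A$. Sum over the cells and integrate. □

For a twice continuously differentiable function $k$, let $k_T$ equal $k$ on $[-T,T]$ and follow the tangent lines at $\pm T$ outside this interval. If $k$ is concave, then $k\le k_T$. Suppose that $k'(t_0)=0$ for some $|t_0|\le T-1$, and that $c\le-k''\le M$ on $[-T,T]$. Then

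$$\tfrac12c\,\varphi(t-t_0)\le k_T(t_0)-k_T(t)\le\tfrac12M(t-t_0)^2,\qquad t\in\mathbb R. \tag{4.1}$$

Indeed, Taylor's formula gives the upper bound, and also the lower bound for $|t-t_0|\le1$. Concavity of $k_T$ extends the lower bound to all $t$.

### 4.2. Density estimation

**Assumption 4.1.** The observation $X$ has density $e^\eta$ on $\mathcal U$, and $\|\eta\|_\infty\le K_0$.

Following Silverman (1982), take $\ell(h)=E_nh(X)-\int e^h$. Maximizing over additive constants gives $E_nh(X)-\log\int e^h-1$. Hence $\exp(\hat\eta_\gamma)$ is the usual logspline estimate, and $\hat\gamma$ is the usual maximum likelihood choice of knots. Stone and Huang center log-densities to have integral zero, which does not increase $L_2$ distances.

*Verification of Conditions 2.2 and 2.3.* Put $\ell_T(h)=E_nh(X)-\int\exp_T(h)$ and $\Lambda_T=E\ell_T$. Since $\exp_T\le\exp$, Condition 2.2(i) holds. For part (ii), apply (4.1) to $k(t)=te^{\eta(u)}-e^t$ and integrate over $u$. Here $\nu(h)=(E_n-E)h(X)$, so Lemmas 4.1 and 4.2 give Condition 2.3 with $Z=m_*Z_1$.

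*Verification of Condition 2.5.* Let $c(h)=\log\int e^h$, and let $P_h$ have density $e^{h-c(h)}$. If $\|h\|_\infty\le1$, then $|c(h)|\le\min(1,M\|h\|)$. Therefore

$$\mathrm{KL}(P_h,P_0)\le\int(e^{h-c(h)}-1)^2\le M\|h\|^2.$$

### 4.3. Generalized regression

Here the observation is $(X,Y)$ and $\ell(h)=E_n[\beta(h(X))Y-\chi(h(X))]$. The next two assumptions hold in the setting of Section 4.3 of Stone and Huang (2002). They cover logistic and Poisson regression, among others.

**Assumption 4.2.** The functions $\beta,\chi$ are twice continuously differentiable on $\mathbb R$, and $\beta'>0$. The response lies in an interval $S$, and $A=\chi'/\beta'$ takes values in the interior of $S$. For all $t$ and all $y$ in that interior, $\beta''(t)y-\chi''(t)<0$.

**Assumption 4.3.** The density of $X$ is bounded away from zero and infinity on $\mathcal U$. Also $E(Y\mid X)=A(\eta(X))$ with $\|\eta\|_\infty\le K_0$, and $E(e^{|Y|/K_1}\mid X)\le K_1$ for a constant $K_1$.

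*Verification of Condition 2.2.* Define $\ell_T$ by substituting $\beta_T,\chi_T$ for $\beta,\chi$, and let $\Lambda_T=E\ell_T$. The function $\beta(t)y-\chi(t)$ is concave in $t$ for every $y\in S$, which gives (i). For (ii), apply (4.1) to $k(t)=\beta(t)A(\eta(u))-\chi(t)$ and integrate against the density of $X$. The bounds on $k''$ are uniform in $u$ by continuity and compactness.

*Verification of Condition 2.3.* Let $g,g'\in\mathbb G_\tau$ have coefficients $b_j,b_j'$, and put $g_t=g'+t(g-g')$. Then

$$\nu(g)-\nu(g')=\sum_j(b_j-b_j')\int_0^1(E_n-E)\big[\{Y\beta_T'(g_t)-\chi_T'(g_t)\}B_{\tau j}\big]\,dt.$$

Lemma 4.2, with $\psi=\beta_T'$ and $\psi=\chi_T'$, gives (i) for $Z=M(Z_Y+Z_1)$, where we take $M\ge1$. Lemma 4.1 and the Cauchy–Schwarz inequality give (ii).

*Verification of Condition 2.5.* Suppose that $\exp\{\beta(t)y-\chi(t)\}$, $t\in\mathbb R$, are probability densities with respect to a measure on $S$. Fix the law of $X$, and let $P_h$ give $Y$ the conditional density with $t=h(X)$. Since $\beta$ is strictly increasing on $\mathbb R$, the set $\beta([-1,1])$ is a compact subset of the interior of the natural parameter space. Hence Assumption 4.3 holds uniformly over $\|h\|_\infty\le1$. We have $c(h)=0$, and Condition 2.2(ii) with $\eta=h$ gives

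$$\mathrm{KL}(P_h,P_0)=\Lambda_T(h)-\Lambda_T(0)\le M_2\|h\|^2.$$

*Ordinary regression.* Take $\beta(t)=t$, $\chi(t)=t^2/2$ and $S=\mathbb R$, so that $\hat\eta_\gamma$ is a least squares estimate. In this case the upper bounds hold in $L_2$. With Gaussian errors, the cost $N_n+H_n$ is also incurred at one fixed target.

**Theorem 4.1** (Least squares). *In ordinary regression, suppose Assumption 4.3 and Condition 2.4 hold.*

(i) *Theorems 2.1 and 2.2 hold with $\Phi(\cdot)$ replaced by $\|\cdot\|^2$.*

(ii) *Suppose $Y$ is standard normal and independent of $X$, so that $\eta=0$, and suppose $N_n+H_n\to\infty$. With probability tending to one,*

$$c\,\frac{N_n+H_n}{n}\le\|\hat\eta_{\hat\gamma}\|^2\le\sup_{\gamma\in\Gamma}\|\hat\eta_\gamma\|^2\le M\,\frac{N_n+H_n}{n}.$$

*Consequently, for standard normal errors independent of $X$, the bound $\|\hat\eta_\gamma-\eta\|^2=O_P(\rho_{n\gamma}^2+N_n/n)$ holds uniformly over $\Gamma$ for every bounded $\eta$ if and only if $H_n\lesssim N_n$.*

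**Proof.** Write $\|g\|_n^2=E_ng^2(X)$. Apply Lemma 4.2 with $\psi$ equal to truncation to $[0,1]$. On $\Omega_n$ it gives

$$|(E_n-E)(B_{\gamma j}B_{\gamma k})|\le m_*\varepsilon\min(|I_j|,|I_k|).$$

Each support meets at most $2^Lm_*$ supports, so $|(E_n-E)g^2|\le M\varepsilon\sum_jb_j^2|I_j|$. Decrease $\varepsilon$, and increase $M_0$, if necessary. Then (3.2) shows that on $\Omega_n$,

$$c\|g\|^2\le\|g\|_n^2\le M\|g\|^2,\qquad g\in\mathbb G_\gamma,\ \gamma\in\Gamma. \tag{4.2}$$

(i) Here $\ell_T(g)-\ell(g)=E_n(|g|-T)_+^2/2$. Let $U$ be the union of the supports with $|b_j|>R$. Then

$$|g-g^\flat|\le(|g|-T)_++(T+R)1_U.$$

On $\Omega_n$, Lemma 3.1 gives $E_n1_U\le M\sum_{|b_j|>R}|I_j|\le M\Phi(g-\eta)$. Applying (4.2) to $g-g^\flat$ and using Lemma 3.1 again, we get

$$\|g-\eta\|^2\le M\{\Phi(g-\eta)+\ell_T(g)-\ell(g)\}.$$

The right side is a multiple of the quantity bounded in (2.7), so both proofs apply.

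(ii) Put $D=N_n+H_n$. The upper bound follows from (i) with $x=D$.

For the lower bound, take distinct $f,f'$ in the set $\mathcal F$ of Lemma 3.4. The variable $(f-f')^2(X)$ lies in $[0,16]$ and has mean at least $c_1D/n$. By Chernoff's bound,

$$P\{\|f-f'\|_n^2<c_1D/(2n)\}\le e^{-c_1D/128}.$$

Keep only $\lceil e^{c_2D}\rceil$ members of $\mathcal F$, with $c_2$ small. With probability tending to one, all retained pairs have $n\|f-f'\|_n^2\ge c_1D/2$, and $n\|f\|_n^2\le MD$ by (4.2).

Given the design, $G_f=nE_n[Yf(X)]$ is a centered Gaussian process with covariance $nE_n(ff')$. Sudakov's minoration gives $E(\max_fG_f\mid X_1,\dots,X_n)\ge c_3D$. Gaussian concentration then gives $\max_fG_f\ge c_3D/2$ with conditional probability at least $1-e^{-cD}$. (For both inequalities, see Ledoux and Talagrand, 1991, Chapter 3.) For the maximizing $f$,

$$\max_{t\in\mathbb R}\ell(tf)=\frac{G_f^2}{2n^2\|f\|_n^2}\ge\frac{cD}{n}.$$

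Least squares estimates satisfy $\ell(\hat\eta_\gamma)=\|\hat\eta_\gamma\|_n^2/2$. Hence $\|\hat\eta_{\hat\gamma}\|_n^2\ge2(cD-1)/n$, and (4.2) completes the proof of (ii).

In the last assertion, sufficiency follows from (i). For necessity, apply (ii) along a subsequence on which $H_n/N_n\to\infty$. □

## Appendix A. Proofs of the lemmas in Section 3

**Proof of Lemma 3.1.** The map $\Pi_\gamma h=\sum_j(\int h\psi_j)B_{\gamma j}$ is a projection onto $\mathbb G_\gamma$. Its norm is at most $C_0$ in $L_\infty$ and at most $C_0m_*^{1/2}$ in $L_2$. Thus $g_\gamma=\Pi_\gamma\eta$ has the required properties.

Since $|y|\le1+\varphi(y)$, (3.1) gives

$$|b_j|\le\frac R2+\frac{C_0}{|I_j|}\int_{I_j}\varphi(g-\eta).$$

This proves the bound on $\|g\|_\infty$. It also gives

$$\sum_{|b_j|>R}|b_j||I_j|\le2C_0m_*\Phi(g-\eta).$$

In particular, the union $U$ of these supports has measure at most $M\Phi(g-\eta)$. We have $|g^\flat-\eta|\le R+K_0$ everywhere and $g^\flat=g$ off $U$. Therefore

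$$\|g^\flat-\eta\|^2\le(R+K_0)^2|U|+(R+K_0)\Phi(g-\eta).\qquad\square$$

The next two proofs use the following observation for $L=1$. Put $\omega_j=\sum_{|i-j|\le m}z_i$, the sum being restricted to $1\le i<J+r$. The support $I_j$ is the union of the intervals $[\gamma_{i-r},\gamma_i)$ with $\max(1,j-m+r)\le i\le\min(j,J+r)$. There are at most $m$ of these. If $|I_j|\ge1/n$, it follows that

$$e^{-\omega_j}\Delta_i\le|I_j|\le me^{\omega_j}\Delta_i\qquad\text{for }1\le i\le J+r,\ |i-j|\le m. \tag{A.1}$$

Moreover, since $\log(1+z)$ is subadditive,

$$\sum_j\omega_j\le(2m+1)V_r(\gamma),\qquad\sum_j\log(1+\omega_j)\le(2m+1)\lambda_r(\gamma). \tag{A.2}$$

**Proof of Lemma 3.2.** In each coordinate we construct intervals $Q_j\supset I_j$ with $|Q_j|\le4\max(|I_j|,1/n)$ and overlap at most $2m^2$. Their products form a fitting frame. We suppress the coordinate index.

(i) Let $(\delta_j,p_j)$ be the label of $I_j(\gamma)$. Set $p_j=0$ for $j\le0$ and $p_j=1$ for $j>J+m$. By (2.1),

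$$p_j<\gamma_j<p_{j+m},\qquad1\le j\le J. \tag{A.3}$$

Define

$$Q_j=[p_j-\delta_j,p_j+2\delta_j)\cap[p_{j-m},p_{j+m}).$$

This interval depends only on the profile. It contains $I_j(\gamma)$ and has length at most $3|I_j(\gamma)|$. Intervals whose indices are distinct and congruent modulo $2m$ are disjoint, so the overlap is at most $2m$.

(ii) Let $\tau=\gamma\vee\gamma^\circ$, listing knots of $\gamma$ first in case of ties. The *pattern* of $\tau$ records which of its $2J$ entries come from $\gamma$. There are at most $4^J$ patterns.

For $1\le k\le2J+m$, define indices $a=a(k)$ and $b=b(k)$ as follows. If $k\le m$, let $a=b=k$. If $k>m$, let $a-m$ and $b-m$ be the numbers of entries among $\tau_1,\dots,\tau_{k-m}$ that come from $\gamma$ and from $\gamma^\circ$, respectively. Then

$$I_k(\tau)\subset I_a(\gamma)\cap I_b(\gamma^\circ).$$

This is clear for $k\le m$. For $k>m$, we have $\gamma_{a-m}\le\tau_{k-m}$, and either $\gamma_a=1$ or $\gamma_a$ has position at least $k$ in $\tau$. The same holds for $\gamma^\circ$. The map $k\mapsto(a,b)$ is determined by the pattern. It is injective, because $a+b$ is strictly increasing in $k$.

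Let $e_k$ be the least power of two that is at least $\max(|I_k(\tau)|,1/n)$. Consider the window $\tau_{k-m},\dots,\tau_k$. If all its entries are interior knots coming from $\gamma$, then $I_k(\tau)=I_a(\gamma)$, and we put $Q_k'=Q_a\cap I_b(\gamma^\circ)$. Otherwise, let $t$ be its first entry that comes from $\gamma^\circ$ or is a boundary knot, and put

$$Q_k'=Q_a\cap I_b(\gamma^\circ)\cap[t-e_k,t+e_k).$$

In both cases $Q_k'\supset I_k(\tau)$ and $|Q_k'|\le4\max(|I_k(\tau)|,1/n)$. By injectivity, the overlap is at most $2m\cdot m$.

Let $\delta_b^\circ$ be the scale in the label of $I_b(\gamma^\circ)$, and define integers $d_k\ge0$ by

$$2^{d_k}e_k=2\min(\delta_a,\delta_b^\circ).$$

Since $\gamma^\circ$ is fixed, the intervals $Q_k'$ are determined by the profile of $\gamma$, the pattern and $(d_k)$. We claim that

$$\sum_k\log(1+d_k)\le M\{J+\lambda_r(\gamma)+\lambda_s(\gamma^\circ)\}. \tag{A.4}$$

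Suppose first that $m<k\le2J$. The window has $m+1>r+s$ interior entries. It therefore contains $r+1$ consecutive knots of $\gamma$ or $s+1$ consecutive knots of $\gamma^\circ$. In the first case we charge $k$ to the index $a$ of $\gamma$. The knots of $\gamma$ in the window have indices in $[a-m,a]$, so $e_k\ge\Delta_i$ for some $i$ with $|i-a|\le m$. By (A.1),

$$2^{d_k}\le2me^{\omega_a}. \tag{A.5}$$

Such a window contains the entry $\gamma_{a-m+1}$, so at most $m+1$ of them are charged to any given $a$. In the second case we charge $k$ to the index $b$ of $\gamma^\circ$, and argue in the same way with $s$ in place of $r$.

At most $2m$ windows remain. If $k\le m$, then $|I_k(\tau)|\ge\min(\gamma_1,\gamma_1^\circ)$, and we use (A.1) with $i=1$. If $k>\max(m,2J)$, then $|I_k(\tau)|\ge1-\max(\gamma_J,\gamma_J^\circ)$ and $a,b>J$, and we use $i=J+r$ or $i=J+s$. In each case (A.5) or its analogue for $\gamma^\circ$ holds. Every index is thus charged at most $3m+1$ times, and (A.2) gives (A.4).

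Finally, the number of nonnegative integer vectors of length $q$ with $\sum_k\log(1+d_k)\le B$ is at most

$$e^{2B}\Big\{\sum_{i\ge0}(1+i)^{-2}\Big\}^q\le e^{2B}2^q.$$

Multiply the numbers of patterns and of vectors $(d_k)$ over the coordinates, and then multiply by the number $e^{H_n}$ of profiles. □

**Proof of Lemma 3.3.** It suffices to count the profiles in one coordinate. Put $N=J+m$ and $y_j=\log_2(\delta_{j+1}/\delta_j)$. Apply (A.1) to $j$ and $j+1$ with the common index $i=\min(j,J+r)$. Together with (A.2), this gives

$$\sum_j|y_j|\le B:=M(N+\sup\nolimits_\Gamma V_r).$$

The number of such integer vectors is at most $e^B(\sum_{y\in\mathbb Z}e^{-|y|})^N\le e^B3^N$.

Since $\sum_j|I_j|=m$, we have $m/2\le\sum_j\delta_j<m$. Hence $(y_j)$ determines all the $\delta_j$. Next, $p_1=\delta_1$. The left endpoint of $I_{j+1}$ lies in $[p_j-\delta_j,p_j+2\delta_j]$, so given $p_j$ there are at most $5\cdot2^{|y_j|}$ possible values of $p_{j+1}$. Altogether there are at most $(2e)^B15^N$ profiles. □

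Lemma 3.4 rests on a comparison of two univariate spline spaces. Given one knot sequence, the supports of any other fall into two groups. Those in the first group can be described with $O(N)$ bits in all. Large coefficients on the second group keep a spline away from the given space. A *partial profile* is a set $F\subset\{1,\dots,N\}$ together with a label for each $j\notin F$.

**Lemma A.1.** *Let $L=1$, $N=J+m$ and $0<\varepsilon<1$, and let $\gamma'$ have $J$ knots. There is a list of at most $\exp(M_\varepsilon N)$ partial profiles with the following property. Every $\gamma$ with $J$ knots and nonempty supports has a profile extending a member of the list whose set $F$ satisfies*

$$\sum_{j\in F}b_j^2|I_j(\gamma)|\le M_5\Big\{\inf_{g\in\mathbb G_{\gamma'}}\|f-g\|^2+\varepsilon\|f\|^2\Big\}\quad\text{for all }f=\sum_jb_jB_{\gamma j}. \tag{A.6}$$

*Here $M_5\ge1$ depends only on $m$, and $M_\varepsilon$ depends only on $m$ and $\varepsilon$.*

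**Proof.** Write $I_j=I_j(\gamma)$, and let $C$ range over the nonempty cells of $\gamma'$. Let $k_j$ be the number of cells that meet $I_j$, and let $n_C$ be the number of supports that meet $C$. Each knot of $\gamma'$ lies in at most $m$ supports, so

$$\sum_jk_j=\sum_Cn_C\le(m+1)N.$$

Say that $j$ is *linked* to $C$ if

$$|I_j\cap C|>\varepsilon\max(|I_j|/k_j,\ |C|/n_C).$$

Let $F$ be the set of indices linked to no cell.

We first prove (A.6). For $j\in F$, let $S_j$ be the union of those sets $I_j\cap C$ whose length is at most $\varepsilon|C|/n_C$. Every other piece of $I_j$ has length at most $\varepsilon|I_j|/k_j$, so $|I_j\setminus S_j|\le\varepsilon|I_j|$. Also, $S=\bigcup_{j\in F}S_j$ satisfies $|S\cap C|\le\varepsilon|C|$ for every $C$.

Let $g$ be the orthogonal projection of $f$ onto $\mathbb G_{\gamma'}$. Expanding in Legendre polynomials gives $\sup_Cg^2\le m^2|C|^{-1}\int_Cg^2$. Therefore

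$$\int_Sf^2\le2\|f-g\|^2+2\int_Sg^2\le2\|f-g\|^2+2m^2\varepsilon\|f\|^2.$$

Split the integral in (3.1) over $S_j$ and $I_j\setminus S_j$, and apply the Cauchy–Schwarz inequality to each part. This gives

$$b_j^2|I_j|\le2C_0^2\Big(\int_{S\cap I_j}f^2+\varepsilon\int_{I_j}f^2\Big),\qquad j\in F.$$

Summing over $F$ proves (A.6).

It remains to count the partial profiles that arise as $\gamma$ varies. Assign each $j\notin F$ to one cell to which it is linked. Let $a_C$ be $n_C$ plus the sum of $k_j$ over the indices assigned to $C$. Then $a_C\ge1$ and $\sum_Ca_C\le2(m+1)N$. The vector $(a_C)$ therefore takes at most $2^{(2m+3)N}$ values.

If $j$ is assigned to $C$, its label $(\delta,p)$ satisfies

$$\frac{\varepsilon|C|}{2a_C}\le\delta\le\frac{a_C|C|}{\varepsilon},\qquad\operatorname{dist}(p,C)\le2\delta.$$

For each $\delta$ there are at most $|C|/\delta+5$ such $p$. Summing over powers of two leaves at most $M_\varepsilon'a_C$ labels. Thus $(a_C)$ determines a set of at most $2(m+1)M_\varepsilon'N$ labels that contains the labels of all $j\notin F$.

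There are at most $2^N$ sets $F$. By (A.3), the $p_j$ increase strictly along each residue class modulo $m$. Given $F$, the labels of the indices outside $F$ in one residue class are therefore determined by the subset that they form. So the partial profile is specified by $(a_C)$, $F$ and $m$ subsets of the set just described. The number of choices is at most $\exp(M_\varepsilon N)$. □

**Proof of Lemma 3.4.** Take $\varepsilon=1/(8M_5)$ in Lemma A.1, and put $M_6=L\max(1,4M_\varepsilon)$.

*Case 1: $H_n\le M_6N_n$.* Fix $\gamma\in\Gamma$, and choose $k=\lfloor N_n/2\rfloor$ disjoint pairs of indices $(j_i,j_i')$. For $\sigma\in\{-1,1\}^k$, put

$$f_\sigma=\sum_{i=1}^k\sigma_i\Big\{\frac{B_{\gamma j_i}}{(n|I_{j_i}|)^{1/2}}-\frac{B_{\gamma j_i'}}{(n|I_{j_i'}|)^{1/2}}\Big\}.$$

By (3.1) and (3.2), $\|f_\sigma\|_\infty\le1$ and $\|f_\sigma\|^2\le N_n/n$.

If $\sigma_i\ne\sigma_i'$, the two corresponding coefficients of $f_\sigma-f_{\sigma'}$ have opposite signs. Subtracting a constant shifts all coefficients equally, so one of the two does not decrease in absolute value. It contributes at least $4/n$ to the sum in (3.2).

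By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence there are at least $e^{k/8}$ sign vectors at mutual distance greater than $k/4$. Since $k\asymp D$, they give the required set.

*Case 2: $H_n>M_6N_n$.* In some coordinate, the set $\mathcal P$ of univariate profiles has $H:=\log\#\mathcal P\ge H_n/L$. We use functions of this coordinate alone. They belong to the tensor product spaces, because the other factors contain the constants. Let $N$ be the dimension in this coordinate. Then

$$H\ge\max(1,4M_\varepsilon)N,\qquad D/(2L)\le H\le H_n.$$

For each $\pi\in\mathcal P$, choose a knot sequence $\gamma(\pi)$ that has profile $\pi$ and occurs in a member of $\Gamma$.

We give each B-spline a squared amplitude proportional to the information carried by its label. Let $\pi^*$ be uniformly distributed on $\mathcal P$. For $\pi\in\mathcal D^N$, put

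$$q_j(\pi)=\tfrac12P(\pi_j^*=\pi_j\mid\pi_i^*=\pi_i\text{ for }i<j)+\frac1{8n},\qquad w_j(\pi)=-\log q_j(\pi).$$

Conditional probabilities given null events are taken to be zero. The quantity $q_j$ depends only on $\pi_1,\dots,\pi_j$, and its sum over $\pi_j\in\mathcal D$ is at most one. For $\pi\in\mathcal P$,

$$0\le w_j(\pi)\le\log(8n)\le4\log n,\qquad\sum_jw_j(\pi)\le H+N\log2.$$

Define

$$f_\pi=\sum_j\Big\{\frac{w_j(\pi)}{n|I_j(\gamma(\pi))|}\Big\}^{1/2}B_{\gamma(\pi)j}.$$

Univariate supports have length at least $v_n$. So (3.1) and (3.2) give $\|f_\pi\|_\infty\le2$ and $\|f_\pi\|^2\le\min(D,2H)/n$.

Say that $\pi$ is *close* to $\pi'$ if the squared distance from $f_\pi$ to $\mathbb G_{\gamma(\pi')}$ is at most $H/(4M_5n)$. Fix $\pi'$, and apply Lemma A.1 with $\gamma'=\gamma(\pi')$. Every $\pi$ close to $\pi'$ extends a listed partial profile for which $\sum_{j\in F}w_j(\pi)\le H/2$, that is,

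$$\prod_{j\in F}q_j(\pi)\ge e^{-H/2}.$$

For a fixed partial profile, the sum of these products over all its extensions in $\mathcal D^N$ is at most one. This is seen by summing over the free labels in turn, from the last to the first. Hence at most $\exp(M_\varepsilon N+H/2)\le e^{3H/4}$ profiles are close to $\pi'$.

Choose a profile, delete all profiles close to it (including itself), and repeat until $\mathcal P$ is exhausted. At least $e^{H/4}$ profiles are chosen. Suppose $\pi$ is chosen after $\pi'$. For every constant $a$, the function $f_{\pi'}+a$ belongs to $\mathbb G_{\gamma(\pi')}$, so

$$\|f_\pi-f_{\pi'}-a\|^2>\frac{H}{4M_5n}.$$

Since $H\ge D/(2L)$, the chosen functions form the required set. □

**Proof of Lemma 3.5.** Let $\mu$ be the variation measure of $\eta^{(\alpha-1)}$ divided by $K_0$, so that its total mass is at most one. Divide $[0,1)$ into $K=\lfloor(J+1)/(4m+2)\rfloor$ equal blocks. Let $\mu_i$ be the mass of the blocks whose indices are within $2m$ of $i$. Then

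$$\sum_i(1+K\mu_i)\le(4m+2)K\le J+1.$$

We can therefore choose positive integers $k_i\ge K\mu_i$ with sum $J+1$. Split block $i$ into $k_i$ equal cells. The resulting sequence $\gamma$ has spacings at least $(J+1)^{-2}$, and

$$V_1(\gamma)\le2\sum_i\log k_i\le2(J+1).$$

Thus $\gamma\in\Gamma$.

For a cell $C$, let $\tilde C$ be the union of the supports that meet it. It consists of at most $2m-1$ cells. Suppose the longest of these lies in block $i$. Then $|\tilde C|\le2m/(Kk_i)$ and $\mu(\tilde C)\le\mu_i\le k_i/K$.

The projection $\Pi_\gamma$ in the proof of Lemma 3.1 reproduces polynomials of degree less than $m$. It also satisfies $\sup_C|\Pi_\gamma h|\le C_0\sup_{\tilde C}|h|$. Taylor's formula therefore gives $\sup_C|\eta-\Pi_\gamma\eta|\le M|\tilde C|^{\alpha-1}\mu(\tilde C)$. Consequently,

$$\int_C(\eta-\Pi_\gamma\eta)^2\le M(Kk_i)^{1-2\alpha}\,\frac{k_i}{K}\,\mu(\tilde C)\le MK^{-2\alpha}\mu(\tilde C).$$

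Sum over the cells, using $\sum_C\mu(\tilde C)\le2m-1$ and $K\asymp J$. □
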